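# A Short Convergence Proof for the Accelerated Nonlinear Cimmino Algorithm

Claude

*Autonomous unpublished manuscript*

**Summary.** Iusem and De Pierro proved that the accelerated Cimmino algorithm for finitely many closed convex sets in $\mathbb R^n$ converges to a weighted least squares solution, provided that one exists and the starting point is close enough to it. When the sets have a common point, any starting point will do. We derive this theorem from one elementary inequality, used twice, and the Cauchy–Schwarz inequality. The proof works in the open ball of twice the original radius, and the factor two cannot be improved in general. A planar example shows that a modification conjectured by the same authors to converge globally can cycle.

**Subject Classifications.** AMS(MOS): 52A05, 65F10, 90C25.

## 1. Introduction

Cimmino's method [7], in its form for convex sets, replaces the current point by a weighted mean of its projections onto the sets. Censor and Elfving [4], working with linear inequalities, lengthened the step by averaging over the violated constraints only. Iusem and De Pierro [11] analyzed this rule for closed convex sets in $\mathbb R^n$. Their main result (Theorem 3 and Corollaries 3 and 4 of [11]) is local convergence to a weighted least squares solution when one exists, and global convergence when the sets intersect.

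Long steps of this kind are covered by the general theory of extrapolated methods [13, 3, 5], but that theory assumes a common point. Without one, the standard result for simultaneous projections [8] keeps the relaxation parameter below 2, which the present rule need not do. A survey of the inconsistent case is given in [6]. We know of no later proof of the local theorem of [11].

The proof in [11] passes through seven propositions, several lemmas, a family of auxiliary operators, and a separate theorem identifying fixed points with least squares solutions. The calculus of firmly nonexpansive operators [2] shortens some of these steps but keeps their division of labor. One still proves a Fejér inequality for the auxiliary operators, shows that all fixed points violate the same constraints, uses the continuity of the projections to identify cluster points, and differentiates the squared distances to reach the least squares property.

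The proof below measures progress by the least squares function itself, and then one two-point inequality does all of this work. With a fixed point as its first argument, it describes the solution set. With a fixed point as its second argument, it controls the accelerated step. We need no auxiliary operators, and we never use nonexpansiveness or continuity of the projections, or differentiability of the objective. The complete argument is in Sects. 3 and 4.

The ingredients are not new. Lemma 1 is the usual inequality for convex functions with Lipschitz gradient [12, Theorem 2.1.5], applied to each squared distance; here it is proved directly. For unit steps, Lemma 2 is a familiar estimate for the gradient method, closely related to the five-point property of Csiszár and Tusnády [9]. The observation that constraints violated at a solution remain violated nearby comes from [11], and the closing subsequence argument is the standard one for Fejér monotone sequences [1, 11]. Our contribution is to notice that the remainder term in Lemma 1 is large enough to pay for the long step, even when the sets do not intersect.

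## 2. The Algorithm

Fix nonempty closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$ and weights $\lambda_i>0$ with sum $1$. Write $P_ix$ for the point of $C_i$ nearest to $x$, and put $P=\sum_i\lambda_iP_i$. We work with the residuals and the least squares function

$$r_i(x)=x-P_ix,\qquad r(x)=\sum_{i=1}^m\lambda_ir_i(x)=x-Px,\qquad f(x)=\sum_{i=1}^m\lambda_i\|r_i(x)\|^2. \tag{1}$$

The function $f$ is continuous, because $\|r_i(x)\|$ is the distance from $x$ to $C_i$. Its minimizers are the *weighted least squares solutions*. Let

$$F=\{z: Pz=z\}=\{z:r(z)=0\},\qquad I(x)=\{i:x\notin C_i\}=\{i:r_i(x)\ne0\}.$$

The step size of [11] is

$$\mu(x)=\begin{cases}\Big(\sum_{i\in I(x)}\lambda_i\Big)^{-1}&\text{if } I(x)\text{ has at least two elements,}\\ 1&\text{otherwise,}\end{cases} \tag{2}$$

and the algorithm, started at $x^0\in\mathbb R^n$, is

$$x^{k+1}=\bar Px^k,\qquad \bar Px=x-\mu(x)\,r(x). \tag{3}$$

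In Sects. 3 and 4 the rule (2) enters only through

$$\mu(x)\ge1,\qquad \mu(x)\sum_{i\in I(x)}\lambda_i\le1. \tag{4}$$

## 3. Auxiliary Results

We need one property of projections:

$$\langle r_i(x),\,c-P_ix\rangle\le0\qquad\text{for all } c\in C_i. \tag{5}$$

It holds because $\|r_i(x)-t(c-P_ix)\|^2$ attains its minimum over $0\le t\le1$ at $t=0$. Set

$$D(x,y)=\sum_{i=1}^m\lambda_i\|r_i(x)-r_i(y)\|^2.$$

**Lemma 1.** *For all $x,y\in\mathbb R^n$,*

$$f(x)-f(y)+D(x,y)\le2\langle r(x),x-y\rangle. \tag{6}$$

*Proof.* Let $u=r_i(x)$ and $v=r_i(y)$. Then $u-v=(x-y)+(P_iy-P_ix)$, so (5) gives

$$\|u\|^2-\|v\|^2+\|u-v\|^2=2\langle u,u-v\rangle\le2\langle u,x-y\rangle.$$

Multiply by $\lambda_i$ and sum over $i$. □

**Proposition 1.** *If $F\neq\emptyset$, then $F$ is the set of minimizers of $f$, and each $r_i$ is constant on $F$.*

*Proof.* For $x=z\in F$, inequality (6) reads $f(z)+D(z,y)\le f(y)$. Hence $z$ minimizes $f$. Moreover, every minimizer $y$ has $D(z,y)=0$, that is, $r_i(y)=r_i(z)$ for all $i$. In particular $r(y)=0$. □

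## 4. Convergence Results

Throughout this section $F\ne\emptyset$. By Proposition 1, neither of

$$I=I(z),\qquad \delta=\min_{i\in I}\|r_i(z)\|>0$$

depends on the choice of $z\in F$. We put $\delta=\infty$ when $I$ is empty.

**Lemma 2.** *If $z\in F$ and $I\subset I(x)$, then*

$$\|\bar Px-z\|^2\le\|x-z\|^2-\mu(x)\big(f(x)-f(z)\big)\le\|x-z\|^2. \tag{7}$$

*Proof.* Write $\mu=\mu(x)$. We have $r(z)=0$, and $r_i(x)=r_i(z)=0$ for $i\notin I(x)$. Thus

$$r(x)=\sum_{i\in I(x)}\lambda_i\big(r_i(x)-r_i(z)\big).$$

The Cauchy–Schwarz inequality and (4) give

$$\mu\|r(x)\|^2\le\mu\Big(\sum_{i\in I(x)}\lambda_i\Big)D(x,z)\le D(x,z).$$

Together with (6) for $y=z$, this yields

$$\|x-z\|^2-\|\bar Px-z\|^2=\mu\big(2\langle r(x),x-z\rangle-\mu\|r(x)\|^2\big)\ge\mu\big(f(x)-f(z)\big).$$

The last expression is nonnegative by Proposition 1. □

**Theorem 1.** *If $\|x^0-z\|<\delta$ for some $z\in F$, then the sequence (3) converges to a point of $F$, and this point minimizes $f$.*

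*Proof.* A point $x$ with $\|x-z\|<\delta$ lies in none of the sets $C_i$, $i\in I$, so $I\subset I(x)$. By (7) and induction, every $x^k$ satisfies $\|x^k-z\|<\delta$ and $I\subset I(x^k)$. Summing (7) along the sequence, we obtain

$$\sum_{k=0}^\infty\mu(x^k)\big(f(x^k)-f(z)\big)\le\|x^0-z\|^2. \tag{8}$$

The terms are nonnegative and $\mu\ge1$, so $f(x^k)\to f(z)=\min f$. The bounded sequence $(x^k)$ therefore has a cluster point $y$ that minimizes $f$, and $y\in F$ by Proposition 1. Lemma 2, with $y$ in place of $z$, shows that $\|x^k-y\|$ is nonincreasing. It tends to $0$ along a subsequence, so $x^k\to y$. □

Theorem 3 and Corollary 3 of [11] assume $\|x^0-z\|\le\rho$ for some $z\in F$, where $\rho=\delta/2$. They are thus contained in Theorem 1. The global statement, Corollary 4 of [11], follows as well.

**Corollary 1.** *If $C=\bigcap_iC_i$ is nonempty, then for every $x^0\in\mathbb R^n$ the sequence (3) converges to a point of $C$.*

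*Proof.* Any $z\in C$ lies in $F$ and has $I(z)=\emptyset$, so $\delta=\infty$. The limit $y$ given by Theorem 1 satisfies $f(y)=f(z)=0$, which means $y\in C$. □

## 5. Applications

The hypothesis $F\ne\emptyset$ holds exactly when $f$ attains its minimum. One direction is Proposition 1. For the other, we repeat the computation of [11, Lemma 2]. Since $P_iy\in C_i$,

$$f(Py)\le\sum_i\lambda_i\|Py-P_iy\|^2=\sum_i\lambda_i\|r_i(y)-r(y)\|^2=f(y)-\|r(y)\|^2,$$

so a minimizer $y$ has $r(y)=0$.

Consequently $F\neq\emptyset$ if some $C_i$ is bounded, since $f$ is then coercive. It is also nonempty if all the $C_i$ are polyhedra, as for the interval inequalities treated in [11]. Indeed, minimizing $f$ amounts to minimizing $\sum_i\lambda_i\|x-c_i\|^2$ over $x\in\mathbb R^n$ and $c_i\in C_i$, and a quadratic function bounded below on a nonempty polyhedron attains its infimum there [10].

Under the hypothesis of Theorem 1, inequality (8) also shows the effect of the long steps. For every $N\ge1$,

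$$\min_{0\le k<N}f(x^k)-\min f\le\frac{\|x^0-z\|^2}{\mu(x^0)+\dots+\mu(x^{N-1})}.$$

For the unaccelerated choice $\mu\equiv1$, the Cauchy–Schwarz step in Lemma 2 may be taken over all $m$ indices, and the condition $I\subset I(x)$ is not needed. The same proof then shows that the iterates of $P$ converge to a point of $F$ from any starting point whenever $F\ne\emptyset$. This is the convergence assertion of [11, Theorem 2].

## 6. Final Remarks

The strict inequality in Theorem 1 cannot be relaxed in general. On the real line take $C_1=C_2=(-\infty,-1]$ and $C_3=C_4=[1,\infty)$, with equal weights. Then $F=\{0\}$ and $\delta=1$, while $x^0=1$ gives $x^k=(-1)^k$.

A two-point oscillation already appears in [11, Fig. 1]. It led Iusem and De Pierro to conjecture that convergence becomes global if the long step in (2) is taken only when the violated sets give at least two *distinct* projections. The modified rule satisfies (4), so Theorem 1 applies to it. The conjecture, however, is false.

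In the plane, with coordinates $(s,t)$, let

$$C_1=\{(100,1)\},\qquad C_2=\{(100,-1)\},\qquad C_3=\{s\le-1,\ t=0\},$$

$$C_4=\{t\ge0,\ 2s+t\le0\},\qquad C_5=\{4s\le3t\},$$

with weights $(1,1,200,202,404)/808$. Since $C_1$ is bounded, $F\ne\emptyset$. The following table lists the projections at four points. A dash means that $x$ belongs to the set.

| $x$ | $P_3x$ | $P_4x$ | $P_5x$ | $\bar Px$ |
|---|---|---|---|---|
| $(100,0)$ | $(-1,0)$ | $(0,0)$ | $(36,48)$ | $(18,24)$ |
| $(18,24)$ | $(-1,0)$ | $(-6,12)$ | – | $(-3,6)$ |
| $(-3,6)$ | $(-3,0)$ | – | – | $(-200/101,\,0)$ |
| $(-200/101,\,0)$ | – | – | – | $(100,0)$ |

At all four points $C_1$ and $C_2$ are violated, with the distinct projections $(100,\pm1)$. Both rules therefore take the long step, which leads to the weighted mean of the projections onto the violated sets, shown in the last column. The orbit has period four.

## References

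1. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Cham: Springer 2017
3. Cegielski, A., Censor, Y.: Opial-type theorems and the common fixed point problem. In: Fixed-Point Algorithms for Inverse Problems in Science and Engineering (H.H. Bauschke et al., Eds.), pp. 155–183. New York: Springer 2011
4. Censor, Y., Elfving, T.: New methods for linear inequalities. Linear Algebra Appl. **42**, 199–211 (1982)
5. Censor, Y., Reem, D., Zaknoon, M.: New results related to cutters and to an extrapolated block-iterative method for finding a common fixed point of a collection of them. arXiv:2410.20448
6. Censor, Y., Zaknoon, M.: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529
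7. Cimmino, G.: Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari. Ric. Sci. **1**, 326–333 (1938)
8. Combettes, P.L.: Inconsistent signal feasibility problems: least-squares solutions in a product space. IEEE Trans. Signal Process. **42**, 2955–2966 (1994)
9. Csiszár, I., Tusnády, G.: Information geometry and alternating minimization procedures. Statist. Decisions, Suppl. **1**, 205–237 (1984)
10. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. **3**, 95–110 (1956)
11. Iusem, A.N., De Pierro, A.R.: Convergence results for an accelerated nonlinear Cimmino algorithm. Numer. Math. **49**, 367–378 (1986)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization. Boston: Kluwer 2004
13. Pierra, G.: Decomposition through formalization in a product space. Math. Program. **28**, 96–115 (1984)
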